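# How Many Undirected Graphs Describe the Conditional Independence Statements of a Gaussian Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Almost every regular Gaussian distribution in the model of an undirected graph $G$ is faithful to $G$. We study how many graphs are needed for the exceptional distributions. Let $G$ have $n$ vertices, and suppose that the distributions with a given set of Conditional Independence (CI) statements form a subset of codimension $c$ in the model. We prove that all these statements can be read, by ordinary separation, from the concentration graphs of at most $1+\sum_{i<c}\binom ni$ margins. In particular, two graphs suffice in codimension one. If $G$ has maximum degree $\Delta$, then $O_{c,\Delta}(n^{\lfloor c/2\rfloor})$ graphs suffice. For odd $c\ge3$ and $\Delta\ge\max(4,c)$, this order is best possible, even if one may use directed acyclic graphs with any number of hidden and selection variables. We also characterize, by a single axiom, the regular Gaussian distributions whose elementary CI statements are all described by their covariance and concentration graphs.

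**Keywords:** graphical models; Gaussian distribution; conditional independence; faithfulness; codimension

**MSC:** 62H22; 62R01; 05C90; 14P10

## 1. Introduction

A concentration graph stores exponentially many Conditional Independence (CI) statements in a small object, from which they are recovered by testing separation [1]. A distribution is *faithful* to the graph when no statement is lost in this way. Every undirected graph has a faithful Gaussian distribution [2], and almost every Gaussian distribution in its model is faithful [3,4]. These theorems leave open what happens on the exceptional set, where the contributions of different paths cancel. That set is made of hypersurfaces, so a distribution that varies with time or with a covariate may be unable to avoid it. Its statistical importance for directed models was shown in [5].

Malouche [6] asked whether graphs can still describe the CI statements when a single graph fails. He called a distribution *CC-faithful* if its concentration and covariance graphs together describe all its elementary statements. Gaussian distributions on trees are faithful [7], and those on cycles are CC-faithful [6]. We will see that this particular pair of graphs goes no further: on every other connected graph, it fails in codimension one. The general question is therefore how many graphs are needed, and which ones.

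Several earlier works are related to this question. Collections of undirected graphs have been studied as representations of abstract independence relations [8]. The geometry of Gaussian models specified by a covariance graph and a concentration graph is the subject of [9]. A test for the faithfulness of an individual statement is given in [10], and a representation of unfaithful structures that does not use graphs is given in [11]. The closest work is that of Drton, Henckel, Hollering and Misra [12]. They add one CI statement to the model of a directed acyclic graph (DAG), and determine when the resulting set of distributions is a union of DAG models. We allow any number of additional statements, and we write the set of statements of one distribution as a union of separation relations. To our knowledge, the size of such a union has not previously been bounded in terms of codimension.

Let $G$ have $n$ vertices, and let $\mathcal L$ be the set of CI statements of a regular Gaussian distribution in the model of $G$. Let $c$ be the codimension, within that model, of the set of distributions having exactly these statements. We write $\gamma(\mathcal L)$ for the number of concentration graphs of margins needed to describe $\mathcal L$. Our main results are as follows.

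- For every $G$, we have $\gamma(\mathcal L)\le1+\sum_{i<c}\binom ni$ (Theorem 1). The case $c=0$ is the classical theorem on generic faithfulness. For $c=1$, two graphs suffice.
- If $G$ has maximum degree at most $\Delta$, then $\gamma(\mathcal L)\le C(c,\Delta)\,n^{\lfloor c/2\rfloor}$ (Theorem 2).
- For fixed $c\ge3$, there are examples of codimension at most $c$ and maximum degree at most $\max(4,c)$ that need $\Omega(n^{\lfloor(c-1)/2\rfloor})$ graphs. This remains true if covariance graphs, DAGs and ancestral graphs are allowed (Theorem 3).

Thus the exponent is determined exactly for odd $c$ and fixed $\Delta\ge\max(4,c)$. Along a generic $c$-parameter family, the upper bounds hold at every value of the parameter (Corollary 1).

One might expect $c$ equations to cause only boundedly many essentially different cancellations. Theorem 3 shows that this already fails for $c=3$. Three equations can make two variables independent given any one vertex of a long path, although they are dependent given none or two of these vertices. Theorem 2 shows that, in bounded degree, each such free choice of a vertex costs at least two equations.

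Section 2 fixes the notation. Section 3 identifies the margins that are needed and relates them to normal vectors. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 returns to CC-faithfulness.

## 2. Preliminaries

Throughout, $V$ is a set of $n$ elements. We write unions by juxtaposition and omit the braces around singletons.

### 2.1. Undirected Graphs

Let $G=(V,E)$ be a simple undirected graph. The set of neighbors of $w$ is denoted by $\partial w$, and $\partial A=\bigcup_{a\in A}\partial a$. We denote by $\mathbf S(G)$ the set of triples $(A,B,S)$ of pairwise disjoint vertex sets, with $A$ and $B$ nonempty, such that every path from $A$ to $B$ meets $S$.

The *model* $\mathcal M(G)$ is the set of positive definite matrices $K=(k_{uv})$ with $k_{uv}=0$ for all distinct non-adjacent $u,v$. It is an open subset of $\mathbb R^{V\cup E}$, where the coordinate of a vertex $w$ is $k_{ww}$ and that of an edge $wz$ is $k_{wz}$. We write $K_{AB}$ for the submatrix with rows $A$ and columns $B$, and $K_Y$ for $K_{YY}$.

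### 2.2. Gaussian Relations and Their Codimension

Let $\mathbf X$ be a Gaussian vector with concentration matrix $K\in\mathcal M(G)$. Its *relation* is

$$\mathcal L=\mathbf C(K)=\{(A,B,S):\ \mathbf X_A\perp\!\!\!\perp\mathbf X_B\mid\mathbf X_S\},$$

where the sets are pairwise disjoint and $A,B$ are nonempty. An elementary statement $(u,v,S)$ is called a *couple* and is written $(uv\,|\,S)$.

For $Y\subseteq V$ and $U=V\setminus Y$, the margin $\mathbf X_U$ has concentration matrix

$$K/Y=K_U-K_{UY}K_Y^{-1}K_{YU}.$$

If $A,B,S,Y$ partition $V$, then

$$(A,B,S)\in\mathcal L\iff(K/Y)_{AB}=0.\tag{1}$$

Let $G^Y$ be the concentration graph of this margin: its vertex set is $V\setminus Y$, and $a,b$ are adjacent when $(K/Y)_{ab}\ne0$. By (1), this graph depends only on $\mathcal L$. The global Markov property [1] gives $\mathbf S(G^Y)\subseteq\mathcal L$.

**Definition 1.** The number $\gamma(\mathcal L)$ is the least cardinality of a family $\mathcal Y$ of subsets of $V$ such that $\emptyset\in\mathcal Y$ and

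$$\mathcal L=\bigcup_{Y\in\mathcal Y}\mathbf S(G^Y).$$

The *codimension* of $\mathcal L$ in $\mathcal M(G)$ is

$$|V|+|E|-\dim\{K'\in\mathcal M(G):\mathbf C(K')=\mathcal L\}.$$

By (1), we always have $\gamma(\mathcal L)\le2^n$. The equality $\gamma(\mathcal L)=1$ means that the distribution is faithful to its concentration graph.

The set of matrices in Definition 1 is semialgebraic. We use the following standard facts [13]. A semialgebraic set is a finite union of smooth manifolds, and its dimension is the largest dimension of a smooth manifold that it contains. The dimension of a finite union is the maximum of the dimensions. Semialgebraic injections preserve dimension.

## 3. Critical Triples

For $a\notin Y$, let $x_a^Y\in\mathbb R^V$ be the unique vector $x$ such that

$$x(a)=1,\qquad x=0\text{ outside }Ya,\qquad(Kx)(y)=0\text{ for all }y\in Y.$$

Its restriction to $Y$ is $-K_Y^{-1}K_{Ya}$. We omit the superscript when $Y$ is clear. For $a,b\notin Y$, we have

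$$(K/Y)_{ab}=(Kx_a)(b)=x_a^\top Kx_b.\tag{2}$$

For $y\in Y$, uniqueness gives $x_a^Y=x_a^{Y\setminus y}+x_a^Y(y)\,x_y^{Y\setminus y}$. Applying $K$ and evaluating at $y$, we obtain

$$x_a^Y(y)=-K'_{ya}/K'_{yy},\qquad\text{where }K'=K/(Y\setminus y).\tag{3}$$

**Definition 2.** A triple $\tau=(A,B,Y)$ of pairwise disjoint sets with $Y\ne\emptyset$ is *critical* for $K$ if the following conditions hold.

i. $(K/Y)_{AB}=0$.

ii. For each $y\in Y$, there are $a\in A$ and $b\in B$ with $x_a^Y(y)\ne0$ and $x_b^Y(y)\ne0$.

iii. No vertex can be removed from $A$ or $B$ without violating (ii).

The set $Y$ is the *interior* of $\tau$, and the vertices of $A$ and $B$ are its *terminals*. All other vertices are *absent* from $\tau$.

By (1) and (3), whether $\tau$ is critical depends only on $\mathbf C(K)$. The conditions do not involve the entries of $K$ in the row of an absent vertex. They also do not involve the diagonal entry of a terminal.

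The first lemma refines the usual partition argument for weak transitivity; compare [10].

**Lemma 1.** *Every statement of $\mathbf C(K)$ belongs to $\mathbf S(G^\emptyset)$, or to $\mathbf S(G^Y)$ for the interior $Y$ of some critical triple.*

**Proof.** Let $(A_0,B_0,S)\in\mathbf C(K)$. Consider the partitions of $V\setminus S$ into sets $A\supseteq A_0$, $B\supseteq B_0$ and $Y$ such that $(K/Y)_{AB}=0$. One exists by (1). Choose one with $|Y|$ minimal. The graph $G^Y$ has vertex set $ABS$ and no edge between $A$ and $B$, so $(A_0,B_0,S)\in\mathbf S(G^Y)$.

Suppose that some $y\in Y$ has $x_b(y)=0$ for all $b\in B$, and put $K'=K/(Y\setminus y)$. Then $K'_{yB}=0$ by (3), and hence

$$K'_{AB}=(K/Y)_{AB}+K'_{Ay}K'_{yB}/K'_{yy}=0.$$

Thus $y$ can be moved from $Y$ to $A$, contrary to minimality. The same argument applies with $A$ and $B$ exchanged, so condition (ii) holds. If $Y\neq\emptyset$, we discard terminals until (iii) holds. ∎

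It remains to count interiors. By a *family* we mean a nonempty set $\mathcal F$ of triples that are all critical for some common matrix in $\mathcal M(G)$. Let $\mathcal R(\mathcal F)$ be the semialgebraic set of all such matrices, and let $c(\mathcal F)$ be its codimension. Passing to a subfamily cannot increase this codimension.

For $x,x'\in\mathbb R^V$, define $x*x'\in\mathbb R^{V\cup E}$ by

$$(x*x')_w=x(w)x'(w),\qquad(x*x')_{wz}=x(w)x'(z)+x(z)x'(w).\tag{4}$$

**Lemma 2.** *Let $\mathcal X\subseteq\mathcal R(\mathcal F)$ be a smooth manifold, and let $N_K\subseteq\mathbb R^{V\cup E}$ be its normal space at $K$. Let $(A,B,Y)\in\mathcal F$, $x\in\operatorname{span}\{x_a:a\in A\}$ and $x'\in\operatorname{span}\{x_b:b\in B\}$.*

*i. The vector $x*x'$ belongs to $N_K$, and its vertex coordinates vanish outside $Y$.*

*ii. The vectors $x$ and $x'$ can be chosen to be nowhere zero on $Y$.*

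*iii. We have $|A|\le c(\mathcal F)$.*

**Proof.** We differentiate (2) in a direction $\dot K$. The derivatives of $x_a$ and $x_b$ are supported on $Y$, where $Kx_a$ and $Kx_b$ vanish. Hence the derivative of $(K/Y)_{ab}$ is $x_a^\top\dot Kx_b$, and its gradient is $x_a*x_b$. Since $(K/Y)_{ab}$ vanishes on $\mathcal X$, this gradient lies in $N_K$. Bilinearity gives $x*x'\in N_K$. The supports of $x$ and $x'$ meet only inside $Y$, which proves (i).

By Definition 2(ii), generic linear combinations satisfy (ii).

For (iii), take $\mathcal X$ of codimension $c(\mathcal F)$ and take $x'$ nowhere zero on $Y$. By Definition 2(iii), each $a\in A$ has a vertex $y_a\in Y$ at which $x_a$ is nonzero and all other $x_{a'}$, $a'\in A$, vanish. The coordinates $y_a$ show that the vectors $x_a*x'\in N_K$ are linearly independent. ∎

## 4. Ability of Marginal Concentration Graphs to Represent $\mathcal L$

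We begin with a bound that holds for every graph.

**Theorem 1.** *Let $G$ have $n$ vertices, and let $\mathcal L$ be a Gaussian relation of codimension at most $c$ in $\mathcal M(G)$. Then*

$$\gamma(\mathcal L)\le1+\sum_{i=0}^{c-1}\binom ni.$$

**Proof.** Choose a manifold of codimension at most $c$ on which the relation is $\mathcal L$, and a point $K$ on it. Let $N'$ be the projection of $N_K$ onto $\mathbb R^V$. By Lemma 2, the interior $Y$ of any critical triple is the support of a nonzero vector $W\in N'$.

Let $\ell_w$ be the coordinate function of $w$ on $N'$. The functions $\ell_w$ with $w\notin Y$ vanish at $W$, so their span has dimension at most $c-1$. Choose a basis $(\ell_w)_{w\in I}$ among them. If $y\in Y$, then $\ell_y(W)\ne0$, so $\ell_y$ is not in this span. Therefore

$$V\setminus Y=\{w:\ell_w\in\operatorname{span}(\ell_i:i\in I)\}.$$

Thus $Y$ is determined by a set $I$ of at most $c-1$ vertices, and Lemma 1 gives the result. ∎

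This proof used only the diagonal entries of $K$. In bounded degree, the edge entries allow us to roughly halve the exponent.

**Theorem 2.** *For all $c\ge0$ and $\Delta\ge1$, there is a constant $C(c,\Delta)$ with the following property. If $G$ has $n$ vertices and maximum degree at most $\Delta$, and $\mathcal L$ is a Gaussian relation of codimension at most $c$ in $\mathcal M(G)$, then*

$$\gamma(\mathcal L)\le C(c,\Delta)\,n^{\lfloor c/2\rfloor}.$$

The proof needs some notation and two lemmas. For a set $\mathcal F$ of triples, let $\|\mathcal F\|$ be the number of distinct interiors, and let $Z(\mathcal F)$ be their union.

The *star* of $w$ is the set of coordinates consisting of $w$ and the edges at $w$. Given a family $\mathcal F$, choose a manifold $\mathcal X\subseteq\mathcal R(\mathcal F)$ of codimension $c(\mathcal F)$. Let $r(w)$ be the dimension of the projection of $N_K$ onto the star of $w$. These ranks are lower semicontinuous in $K$, so they are all constant near a point that maximizes their sum. We shrink $\mathcal X$ so that they are constant, and then call $\mathcal X$ *adapted*.

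**Lemma 3.** *Let $\mathcal X$ be adapted to $\mathcal F$.*

*i. If $w$ is absent from every triple of a subfamily $\mathcal F'$, then $c(\mathcal F')\le c(\mathcal F)-r(w)$.*

*ii. If $a\in Z(\mathcal F)$ is a terminal of every triple of a subfamily $\mathcal F'$, then $c(\mathcal F')\le c(\mathcal F)-1$.*

*iii. At most $2c(\mathcal F)$ vertices outside $Z(\mathcal F)$ occur as terminals in $\mathcal F$.*

**Proof.** Fix $K\in\mathcal X$. Let $J$ be a set of coordinates that do not occur in the conditions of Definition 2 for the triples of $\mathcal F'$. Suppose that the projection of $N_K$ onto $\mathbb R^J$ has dimension $r$. Then the tangent space of $\mathcal X$ meets $\mathbb R^J$ in a subspace of codimension $r$. Let $U$ be a complement of this subspace in $\mathbb R^J$.

Near $(K,0)$, addition $\mathcal X\times U\to\mathbb R^{V\cup E}$ is an immersion with image in $\mathcal R(\mathcal F')$. Hence $c(\mathcal F')\le c(\mathcal F)-r$. Taking for $J$ the star of $w$ gives (i). Taking $J=\{a\}$ gives (ii), since in that case $r=1$ by Lemma 2.

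For (iii) and $W\in N_K$, let $O(W)$ be the set of vertices outside $Z(\mathcal F)$ that lie on an edge $e$ with $W_e\ne0$. Suppose that $a\notin Z(\mathcal F)$ is a terminal of $(A,B,Y)\in\mathcal F$, say $a\in A$. By Definition 2(iii), $x_a$ is not identically zero on $Y$, so $a$ has a neighbor $y\in Y$. Choose $b\in B$ with $x_b(y)\ne0$, and put $W=x_a*x_b$. Then $W_{ay}=x_b(y)\neq0$, and

$$a\in O(W)\subseteq\{a,b\}.$$

The vectors obtained in this way are spanned by at most $c(\mathcal F)$ of them. The union of their sets $O(W)$ therefore has at most $2c(\mathcal F)$ elements. ∎

A vertex with $r(w)\ge2$ lowers the codimension by at least two when it is absent. The next lemma, which is the main step, shows that the other vertices offer only boundedly many choices.

**Lemma 4.** *Let $G$ have maximum degree at most $\Delta$. Suppose that all triples of $\mathcal F$ have the same first set $A$, that $c(\mathcal F)\le c$, and that $\mathcal X$ is adapted to $\mathcal F$. Let $\mathcal F_0$ consist of the triples of $\mathcal F$ from which no vertex with $r(w)\ge2$ is absent. Then*

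$$\|\mathcal F_0\|\le2^{\Delta c+h_0},\qquad\text{where }h_0=\binom{2^{\Delta-1}+c}{c}.$$

**Proof.** For each $\tau=(A,B_\tau,Y_\tau)\in\mathcal F_0$, choose $x$ and $x'$ as in Lemma 2(ii) at one point of $\mathcal X$. Keep the coefficients of these linear combinations fixed as $K$ varies, and put

$$W^\tau(K)=x*x'\in N_K.$$

After shrinking $\mathcal X$, we have throughout $\mathcal X$

$$W^\tau_w\ne0\iff w\in Y_\tau.\tag{5}$$

Call a pair $(\tau,w)$ *exposed* if $\tau\in\mathcal F_0$ and $w$ is a vertex of $Z(\mathcal F_0)$ that is absent from $\tau$ and has a neighbor in $Y_\tau$. For such a pair, (5) and the definition of $\mathcal F_0$ give $r(w)=1$. Moreover, the projection of $N_K$ onto the star of $w$ is spanned by a vector whose $w$-coordinate is nonzero.

*Step 1: choice of $K$.* For a vertex $w$ with $\partial w\ne\emptyset$ and for $f=(f_z)_{z\in\partial w}$, put

$$\Phi_w(K,f)=\prod_{\varepsilon\in\{\pm1\}^{\partial w}}\ \sum_{z\in\partial w}\varepsilon_zk_{wz}\sqrt{f_z}.$$

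Changing the sign of one square root permutes the factors. Hence $\Phi_w$ is a real polynomial, of degree at most $2^{\Delta-1}$ in $f$. We claim that there is a point $K\in\mathcal X$ such that

$$\Phi_w\big(K,(-W^\tau_z(K))_{z\in\partial w}\big)\ne0\quad\text{for every exposed pair }(\tau,w).\tag{6}$$

Fix an exposed pair, and restrict to $\mathcal X$ the projection that forgets the star of $w$. The kernel of its differential is the hyperplane of the star coordinates that is orthogonal to the projection of $N_K$. In particular, this map has constant rank, and its fibers are manifolds tangent to these hyperplanes. The hyperplanes do not contain the direction of $k_{ww}$. Therefore the entries $(k_{wz})_{z\in\partial w}$ are local coordinates on each fiber.

Since $w$ is absent from $\tau$, the vector $W^\tau$ is constant on a fiber. Since $w$ has a neighbor in $Y_\tau$, some $W^\tau_z$ with $z\in\partial w$ is nonzero. On a fiber, the expression in (6) is thus a product of nonzero complex linear forms in the local coordinates, and it cannot vanish on an open set. Its zero set in $\mathcal X$ is therefore closed and nowhere dense. There are finitely many exposed pairs, so the claim follows. We fix such a point $K$.

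*Step 2: a separating polynomial.* Let $(\tau,w)$ be exposed. Since $r(w)=1$, there are numbers $\theta_z$ such that $W_{wz}=2\theta_zW_w$ for all $W\in N_K$ and $z\in\partial w$. Define a polynomial on $N_K$ by

$$\Psi_w(W)=\Phi_w\big(K,(\theta_z^2W_w-W_z)_{z\in\partial w}\big).$$

Its degree is at most $2^{\Delta-1}$. We claim that

$$\Psi_w(W^\tau)\ne0,\qquad\Psi_w(W^\sigma)=0\ \text{ for all }\sigma\in\mathcal F_0\text{ with }w\in Y_\sigma.\tag{7}$$

The first assertion is (6), because $W^\tau_w=0$. For the second, write $W=W^\sigma=x*x'$, and put $p_z=x(z)/x(w)$ and $p'_z=x'(z)/x'(w)$. By (4), we have $p_z+p'_z=2\theta_z$ and $W_z=W_wp_zp'_z$. Hence

$$\theta_z^2W_w-W_z=W_w\Big(\frac{p_z-p'_z}{2}\Big)^2.$$

The equations $(Kx)(w)=(Kx')(w)=0$ give $\sum_zk_{wz}(p_z-p'_z)=0$. Thus one factor of $\Phi_w$ vanishes, and (7) follows.

*Step 3: counting.* For a subfamily $\mathcal S\subseteq\mathcal F_0$, consider the functions $\tau\mapsto P(W^\tau)$ on $\mathcal S$, where $P$ is a polynomial on $N_K$ of degree at most $2^{\Delta-1}$. Let $h(\mathcal S)$ be the dimension of this space of functions. Then $h(\mathcal S)\le h_0$. We prove by induction on $h(\mathcal S)$ that

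$$\|\mathcal S\|\le2^{\Delta|A|+h(\mathcal S)}.\tag{8}$$

This suffices, since $|A|\le c$ by Lemma 2. Put $Z=Z(\mathcal S)$.

Suppose first that there is an exposed pair $(\tau,w)$ with $\tau\in\mathcal S$ and $w\in Z$. Split $\mathcal S$ into the triples whose interior contains $w$ and the others. By (7), $\Psi_w$ vanishes on the first part but not on all of $\mathcal S$. By (5), the coordinate $W_w$ vanishes on the second part but not on all of $\mathcal S$. Both parts therefore have a smaller value of $h$, and (8) follows by induction.

Suppose now that there is no such pair. Note that $A\cap Z=\emptyset$. Let $\tau\in\mathcal S$, $a\in A$ and $x=x_a^{Y_\tau}$, and consider a vertex $w\in Z$. If $w\in Y_\tau B_\tau$, then $(Kx)(w)=0$. Otherwise $w$ is absent from $\tau$ and has no neighbor in $Y_\tau$, so $(Kx)(w)=k_{wa}$. Since $x$ is supported on $Za$, we obtain

$$(K_Zx_Z)(w)=\begin{cases}-k_{wa}&\text{if }w\in Y_\tau B_\tau,\\0&\text{otherwise.}\end{cases}$$

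The matrix $K_Z$ is invertible. Hence the set $\partial A\cap Y_\tau B_\tau$ determines all the vectors $x_a^{Y_\tau}$ with $a\in A$. By Definition 2(ii), their supports determine $Y_\tau$. Thus $\|\mathcal S\|\le2^{|\partial A|}\le2^{\Delta|A|}$. ∎

**Proof of Theorem 2.** All implied constants depend only on $c$ and $\Delta$. Let $0\le i\le k$. Let $\mathcal F$ be a family with $c(\mathcal F)\le c$ in which every first set has $k$ elements and contains a common set $A_0$ of $k-i$ elements. Then $k\le c$ by Lemma 2. We prove

$$\|\mathcal F\|=O\big(n^{\lfloor(c-k+i)/2\rfloor}\big)\tag{9}$$

by induction on $i$ and, for $i=0$, by induction on $c$. Empty subfamilies contribute nothing and are ignored.

Let $i=0$, and choose an adapted manifold. By Lemma 4, the triples of $\mathcal F_0$ have $O(1)$ interiors. Every other triple has an absent vertex $w$ with $r(w)\ge2$. For each of the at most $n$ choices of $w$, the triples from which $w$ is absent form a subfamily of codimension at most $c-2$, by Lemma 3(i). If $c-2<k$, no such subfamily exists. Otherwise they contribute in total

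$$n\cdot O\big(n^{\lfloor(c-2-k)/2\rfloor}\big)=O\big(n^{\lfloor(c-k)/2\rfloor}\big).$$

Let $i\ge1$. Cover $\mathcal F$ by the subfamilies $\mathcal F^a$, $a\notin A_0$, of triples whose first set contains $a$. Each has the common set $A_0a$, so the induction hypothesis applies with $i-1$.

If $a\in Z(\mathcal F)$, then $c(\mathcal F^a)\le c-1$ by Lemma 3(ii). These subfamilies contribute

$$n\cdot O\big(n^{\lfloor((c-1)-k+(i-1))/2\rfloor}\big)=O\big(n^{\lfloor(c-k+i)/2\rfloor}\big).$$

By Lemma 3(iii), there are at most $2c$ other choices of $a$. Each contributes $O(n^{\lfloor(c-k+i-1)/2\rfloor})$. This proves (9).

Finally, the critical triples of $\mathcal L$, if there are any, form a family of codimension at most $c$. Divide them according to $k=|A|\in\{1,\dots,c\}$, and apply (9) with $i=k$. They have $O(n^{\lfloor c/2\rfloor})$ interiors, and Lemma 1 completes the proof. ∎

The two theorems apply simultaneously to all members of a generic family of distributions.

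**Corollary 1.** *Let $t\mapsto K(t)$ be a smooth map from an open subset of $\mathbb R^c$ to $\mathcal M(G)$. For almost every $P\in\mathbb R^{V\cup E}$, the relation of every positive definite matrix $K(t)+P$ satisfies the bound of Theorem 1. It also satisfies the bound of Theorem 2 if $G$ has maximum degree at most $\Delta$. In particular, at each point of such a perturbed curve, two undirected graphs describe all CI statements.*

**Proof.** The matrices $K'$ whose relation has codimension greater than $c$ form a finite union of manifolds of dimension less than $|V|+|E|-c$. The exceptional perturbations have the form $K'-K(t)$. They lie in finitely many smooth images of manifolds of dimension less than $|V|+|E|$, so they form a null set. ∎

## 5. Relations That Need Many Graphs

For the lower bound, we allow a much larger class of graphs. Let $D$ be a DAG whose vertex set contains a set $O\subseteq V$ of observed vertices and a disjoint set $R$ of selection vertices. Any other vertices are hidden. The *graphical relation* defined by these data consists of the triples $(A,B,S)$ in $O$ for which $SR$ d-separates $A$ from $B$. Equivalently, $SR$ separates $A$ from $B$ in the moral graph of $\operatorname{an}(ABSR)$, the set consisting of $ABSR$ and its ancestors [1].

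Every relation $\mathbf S(G^Y)$ is graphical: replace each edge by a selection vertex that is a child of both endpoints. Covariance graphs are obtained by using hidden parents instead. The relations of ancestral graphs are also graphical [14].

**Theorem 3.** *Let $j\ge1$ and $m\ge2$. There are a graph $G$ with $j(m+2)+2$ vertices and maximum degree $\max(4,2j+1)$, and a Gaussian relation $\mathcal L$ of codimension at most $2j+1$ in $\mathcal M(G)$, such that $\mathcal L$ is not a union of fewer than $m^j$ graphical relations. In particular, $\gamma(\mathcal L)\ge m^j$.*

We first recall a standard property of d-separation.

**Lemma 5.** *Let a graphical relation $\mathcal I$ contain $(uv\,|\,S)$ and $(uv\,|\,S')$. Suppose that $(uv\,|\,S'\setminus w)\notin\mathcal I$ for all $w\in S'$. Then $(uv\,|\,Sw)\in\mathcal I$ for all $w\in S'$.*

**Proof.** Put $U=\operatorname{an}(uvR)$. If $S'\not\subseteq U$, choose $w\in S'\setminus U$ with no proper descendant in $S'\setminus U$. Then $w\notin\operatorname{an}(uvR(S'\setminus w))$. The moral graph of this set is a subgraph of the moral graph of $\operatorname{an}(uvRS')$, and it avoids $w$. Hence $(uv\,|\,S'\setminus w)\in\mathcal I$, a contradiction.

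Thus $S'\subseteq U$. Adding $w\in S'$ to $S$ therefore leaves the moral graph unchanged and only enlarges the separating set. ∎

The construction is based on a cycle $C$ with vertices $p,w_1,\dots,w_m,q$ in cyclic order.

**Lemma 6.** *Let $Q\in\mathcal M(C)$ be sufficiently close to the identity, with all edge entries nonzero. For all nonzero reals $\lambda$ and $t$, there are vectors $\xi,\xi'$ supported on $\{p,q\}$ such that the function*

$$\varphi(S)=\xi_{C\setminus S}^\top\,(Q_{C\setminus S})^{-1}\,\xi'_{C\setminus S},\qquad S\subseteq\{w_1,\dots,w_m\},$$

*equals $\lambda$ when $|S|=1$ and differs from $\lambda$ when $|S|\in\{0,2\}$. The map $(Q,\lambda,t)\mapsto(Q,\xi,\xi')$ can be chosen semialgebraic and injective.*

**Proof.** Let $\Gamma$ be the inverse of the tridiagonal submatrix of $Q$ on $w_1,\dots,w_m$. Put $e=Q_{pw_1}$, $e'=Q_{w_mq}$ and $\kappa=Q_{pq}$, and define

$$\alpha=Q_{pp}-e^2\Gamma_{11},\qquad\beta=Q_{qq}-e'^2\Gamma_{mm},\qquad\eta=ee'\Gamma_{1m}.$$

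The cofactor formula shows that $\Gamma_{1m}\ne0$, so $\eta\ne0$. Let $M_S$ be the Schur complement of $Q_{C\setminus S}$ onto $\{p,q\}$. Regarding $\xi$ and $\xi'$ as vectors in $\mathbb R^2$, we have

$$\varphi(S)=\xi^\top M_S^{-1}\xi',\qquad M_\emptyset=\begin{pmatrix}\alpha&\kappa-\eta\\\kappa-\eta&\beta\end{pmatrix}.$$

Deleting $w_i$ replaces $\Gamma$ by $\Gamma-\Gamma_{\cdot i}\Gamma_{i\cdot}/\Gamma_{ii}$, where we pad with a zero row and column. This deletion cuts the path, so

$$\Gamma_{hl}=\Gamma_{hi}\Gamma_{il}/\Gamma_{ii}\qquad(h\le i\le l).\tag{10}$$

Put $\delta_i=e^2\Gamma_{1i}^2/\Gamma_{ii}$ and $\delta'_i=e'^2\Gamma_{im}^2/\Gamma_{ii}$. After a deletion, only the initial segment of the path affects $p$, and only the final segment affects $q$. Therefore, for $i\le l$,

$$M_{\{w_i,w_l\}}=\begin{pmatrix}\alpha+\delta_i&\kappa\\\kappa&\beta+\delta'_l\end{pmatrix}.$$

By (10), we have $\delta_i\delta'_i=\eta^2$. For $i<l$, we also have $\delta_l/\delta_i=\Gamma_{il}^2/(\Gamma_{ii}\Gamma_{ll})<1$. Hence, for $i\le l$,

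$$\delta_i\delta'_l=\eta^2\iff i=l.\tag{11}$$

Now consider the equation

$$\kappa(\beta\rho+\alpha/\rho)=\alpha\beta+\kappa^2-\eta^2.\tag{12}$$

Since $\alpha,\beta$ are close to $1$ and $\kappa\ne0$, $\eta$ are close to $0$, it has two nonzero real roots $\rho$. Take the larger one, and set

$$\xi=(t\rho,\ t),\qquad\xi'=\Big(\frac{\lambda\alpha}{t\rho},\ \frac{\lambda\beta}{t}\Big).$$

This choice is semialgebraic, and $t$ and $\lambda$ can be recovered from $(Q,\xi,\xi')$.

For $S=\{w_i,w_l\}$, the adjugate formula and (12) give

$$\begin{aligned}(\varphi(S)-\lambda)\det M_S&=\lambda\big[\alpha(\beta+\delta'_l)+\beta(\alpha+\delta_i)-(\alpha\beta+\kappa^2-\eta^2)-(\alpha+\delta_i)(\beta+\delta'_l)+\kappa^2\big]\\&=\lambda(\eta^2-\delta_i\delta'_l).\end{aligned}$$

By (11), this vanishes exactly when $i=l$. Finally,

$$\varphi(\emptyset)=\lambda\,\frac{2\alpha\beta-(\kappa-\eta)(\alpha\beta+\kappa^2-\eta^2)/\kappa}{\alpha\beta-(\kappa-\eta)^2}=\lambda\Big(1+\frac\eta\kappa\Big)\ne\lambda.\qquad∎$$

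**Proof of Theorem 3.** Take disjoint copies $C_1,\dots,C_j$ of the cycle and two further adjacent vertices $u,v$. Join both $u$ and $v$ to the vertices $p$ and $q$ of every copy. This defines $G$.

For each $i$, choose $(Q_i,\lambda_i,t_i)$ as in Lemma 6, with associated vectors $\xi_i,\xi'_i$ and function $\varphi_i$. Set

$$K_{C_i}=Q_i,\qquad K_{C_iu}=\xi_i,\qquad K_{C_iv}=\xi'_i,\qquad k_{uv}=\lambda_1+\dots+\lambda_j.$$

Let $k_{uu}$ and $k_{vv}$ be any values for which $K$ is positive definite; all sufficiently large values qualify.

The $4j+1$ entries on edges at $u$ or $v$ are given by $2j$ free parameters, and all other coordinates range over an open set. Since the parametrization is injective, these matrices form a semialgebraic set of codimension $2j+1$. Only finitely many relations occur on it, so one of them, $\mathcal L$, has codimension at most $2j+1$.

Let $S$ consist of vertices of type $w$. By (1),

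$$(uv\,|\,S)\in\mathcal L\iff\sum_{i=1}^j\big(\lambda_i-\varphi_i(S\cap C_i)\big)=0.$$

Call $S$ a *transversal* if it contains exactly one such vertex from each cycle. By Lemma 6, $(uv\,|\,S)\in\mathcal L$ for each of the $m^j$ transversals. The statement fails if one vertex is removed from a transversal, or if one further vertex of type $w$ is added.

By Lemma 5, a graphical relation contained in $\mathcal L$ cannot contain $(uv\,|\,S)$ for two different transversals. Hence at least $m^j$ graphical relations are needed. ∎

Adding isolated vertices does not affect this proof. Taking $j=\lfloor(c-1)/2\rfloor$, we obtain the following consequence of Theorems 2 and 3.

**Corollary 2.** *Fix $c\ge3$ and $\Delta\ge\max(4,c)$. Let $\gamma_\Delta(n,c)$ be the maximum of $\gamma(\mathcal L)$ over all graphs $G$ with $n$ vertices and maximum degree at most $\Delta$, and all Gaussian relations $\mathcal L$ of codimension at most $c$ in $\mathcal M(G)$. Then*

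$$\gamma_\Delta(n,c)=\Omega\big(n^{\lfloor(c-1)/2\rfloor}\big)\qquad\text{and}\qquad\gamma_\Delta(n,c)=O\big(n^{\lfloor c/2\rfloor}\big).$$

*For odd $c$, therefore, $\gamma_\Delta(n,c)=\Theta(n^{(c-1)/2})$. The same estimates hold if arbitrary graphical relations may be used in the description.*

## 6. A Discussion about CC-Faithfulness

Let $H$ be the covariance graph of a regular Gaussian distribution with relation $\mathcal L$. Following [6], the distribution is *CC-faithful* if, for each couple $(uv\,|\,S)\in\mathcal L$, either $S$ separates $u$ and $v$ in $G^\emptyset$, or $V\setminus Suv$ separates them in $H$. Faithfulness to a single graph has known axiomatic characterizations [15,16]. The following is the Gaussian counterpart for this pair of graphs.

**Theorem 4.** *A regular Gaussian distribution is CC-faithful if and only if, for all distinct $u,v,a,b$ and all $S\subseteq V\setminus uvab$,*

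$$(uv\,|\,Sa)\in\mathcal L\ \Longrightarrow\ (uv\,|\,S)\in\mathcal L\ \text{ or }\ (uv\,|\,Sab)\in\mathcal L.\tag{13}$$

**Proof.** Fix $u,v$, and call a subset $S$ of $V\setminus uv$ *good* if $(uv\,|\,S)\in\mathcal L$. If $S$ separates $u$ and $v$ in $G^\emptyset$, all its supersets are good. Otherwise, take a shortest path from $u$ to $v$ avoiding $S$, with interior $Y$. Up to sign, $(K/Y)_{uv}$ is the product of the entries along this path divided by $\det K_Y$. Hence the superset $V\setminus Yuv$ of $S$ is not good.

Matrix inversion exchanges $(uv\,|\,S)$ and $(uv\,|\,V\setminus Suv)$ [2]. Thus $H$ describes $(uv\,|\,S)$ exactly when all subsets of $S$ are good. It follows that CC-faithfulness fails exactly when, for some $u,v$, there is a chain

$$S_1\subset S\subset S_2\quad\text{with }S\text{ good and }S_1,S_2\text{ not good}.\tag{14}$$

Axiom (13) excludes precisely the chains with $|S_2\setminus S_1|=2$, so it is necessary.

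Conversely, assume (13), and take a chain (14) for which $D=S_2\setminus S_1$ is smallest. Then $|D|\ge3$. Among the sets strictly between $S_1$ and $S_2$, any set comparable with a good one is good, by minimality. The nonempty proper subsets of $D$ are connected under comparability, so all these intermediate sets are good.

Let $\Sigma=(\sigma_{il})$ be the correlation matrix of $\mathbf X_{uvD}$ given $\mathbf X_{S_1}$. Since $\sigma_{uv}\ne0$, we can define

$$M_{il}=\sigma_{il}-\sigma_{iv}\sigma_{ul}/\sigma_{uv}\qquad(i,l\in D).$$

For $T\subseteq D$, we have $\det\Sigma_{uT,vT}=\sigma_{uv}\det M_T$. Hence $S_1T$ is good exactly when $\det M_T=0$.

The sets $T$ of size one give $M_{ii}=0$, that is, $\sigma_{ui}\sigma_{iv}=\sigma_{uv}$. Thus $M_{il}=\sigma_{il}-\sigma_{ul}/\sigma_{ui}$. Choose $l$ with $|\sigma_{ul}|$ maximal. Since $|\sigma_{il}|<1$, we have $M_{il}\ne0$ for all $i\ne l$. The sets $T$ of size two then give $M_{li}=0$ for all $i$. So $\det M=0$ and $S_2$ is good, a contradiction. ∎

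The next corollary shows why, in codimension one, the covariance graph cannot serve as the second graph in general.

**Corollary 3.** *If $G$ is connected and is neither a tree nor a cycle, then some Gaussian relation of codimension one in $\mathcal M(G)$, with concentration graph $G$, is not CC-faithful.*

**Proof.** Choose a chordless cycle $C$, a vertex $z\notin C$ adjacent to some $w\in C$, and an edge $uv$ of $C$ that avoids $w$. Put $Y=C\setminus uv$, and consider the hypersurface

$$k_{uv}=K_{uY}K_Y^{-1}K_{Yv}$$

in $\mathcal M(G)$. It is parametrized by the remaining coordinates, and on it $k_{uv}$ and $(K/Yz)_{uv}$ are nonzero rational functions of these coordinates. For the second function, this is seen by letting $zw$ be the only edge at $z$ with a nonzero entry. Marginalizing $z$ then changes $\det K_Y$ but not the product of the entries along the path through $Y$.

At a generic point of the hypersurface, all edge entries are nonzero, and $V\setminus Cz\subset V\setminus C\subset V\setminus uv$ is a chain (14). One of the finitely many relations occurring at these points has codimension one. ∎

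## 7. Conclusions

Generic faithfulness is the first case of a hierarchy. One graph describes a regular Gaussian relation of codimension zero, two suffice in codimension one, and polynomially many suffice in every fixed codimension. From codimension three on, no bound independent of $n$ is possible. In bounded degree and odd codimension, under the conditions of Corollary 2, concentration graphs of margins already attain the optimal worst-case order. Arrows and hidden variables do not improve it.

Two gaps remain. For even $c$ and fixed $\Delta\ge\max(4,c)$, our bounds place the exponent between $c/2-1$ and $c/2$. Without a degree bound, they place it between $\lfloor(c-1)/2\rfloor$ and $c-1$. Our results also concern only the existence of a short description, and we give no efficient procedure for finding the required margins.

## 8. Notations

- $\mathcal M(G)$: the positive definite concentration matrices supported on $G$.
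- $\mathbf S(G)$, $\mathbf C(K)$: the separation statements of $G$ and the CI statements of $K$.
- $K/Y$, $G^Y$: the concentration matrix and concentration graph of the margin on $V\setminus Y$.
- $\gamma(\mathcal L)$: the number of graphs $G^Y$ needed to describe $\mathcal L$.
- $c(\mathcal F)$, $\|\mathcal F\|$, $Z(\mathcal F)$: the codimension, number of interiors and union of interiors of a family of critical triples.
- $N_K$, $r(w)$: the normal space at $K$ and the dimension of its projection onto the star of $w$.
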